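# Squared Legendre Priors with a Fixed First Coefficient: Hellinger Contraction without Uniform Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Norets and Petterson (2024) model a conditional density as a normalized square of a Legendre series and obtain a Hellinger contraction rate. We ask whether this rate extends to stronger distances. As in their application, the first coefficient is fixed, the others are independent standard normal, and their number is geometric. We take uniform covariates and add terms in order of degree. The Hellinger rate then holds up to a logarithmic factor, but there is no $r>2$ for which it extends to $L^r$ at every smoothness level. Suppose that the true density is positive and analytic, and that polynomials in the response approximate its square root no faster than geometrically. The $L^r$ contraction rate is then $n^{-1/r}$, up to logarithms, for $2\le r<\infty$, and the posterior is inconsistent in the supremum norm. For these densities, conditioning the series to stay above a small positive constant restores a nearly parametric uniform rate. Uniform consistency also fails at a Baire-generic positive Hölder density of any order.

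**JEL Classification:** C11, C13, C14

**Keywords:** Bayesian nonparametrics, orthogonal polynomials, normalization, posterior inconsistency

## 1 Introduction

Economists often read a conditional density at particular covariate values, or report a band meant to cover it everywhere. A Hellinger contraction rate controls only an average error. It is therefore useful to know whether such a rate can be strengthened.

Norets and Petterson (2024) square a Legendre series in the response and the covariates, and divide it by its integral over the response. The specification is related to that of Gallant and Tauchen (1989). Their Hellinger result assumes that the series is bounded away from zero, and they leave an explicit condition for this to future work. Their algorithm does not impose the restriction. It fixes the first coefficient at 0.5 to remove the scale indeterminacy, and the other coefficients receive standard normal priors.

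We show that under this prior, with terms added in order of degree, the Hellinger distance is the limit of what can be obtained on the $L^r$ scale. Take the Lebesgue density $(2+xy)/4$ on $[-1,1]^2$, with a uniform covariate. The posterior contracts at a nearly parametric Hellinger rate. Yet its $L^4$ rate is $n^{-1/4}$ up to logarithms, and its draws come arbitrarily close to zero, although the true density is at least $1/4$.

The mechanism is the following. The prior makes a vector of $J$ coefficients about $\sqrt J$ long. A well-behaved positive series with a fixed first coefficient is much shorter, which costs a factor exponential in $J\log J$ in prior volume. Multiplying the series by a function of the covariates that changes sign can lengthen it without changing its first coefficient or its conditional density. This takes relatively few additional terms, so the posterior prefers the longer series. Near the sign change, the numerator and the denominator of the density are both small, and the data do not control their ratio.

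The closest work is Norets and Petterson (2026). They observe that multiplication by a function of the covariates leaves the density unchanged, so that fixing one coefficient does not identify the series. They remove this freedom and, with a different prior, obtain minimax Hellinger rates and uniform consistency for sufficiently smooth positive densities. We show what happens to the estimated density when the freedom is left in the model.

Contraction in stronger norms is studied by Giné and Nickl (2011), Castillo (2014), and Hoffmann, Rousseau, and Schmidt-Hieber (2015). Arbel, Gayraud, and Rousseau (2013) show that sieve priors can lose a power of $n$ under pointwise loss. Here uniform consistency itself fails, as weak consistency does in the examples of Diaconis and Freedman (1986). The effects of normalizations in finite-dimensional models are discussed by Hamilton, Waggoner, and Zha (2007) and Gao (2026). The defects we find resemble the spurious poles of Padé approximants (Stahl 1998).

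Section 2 states the results and Section 3 gives the two main arguments. Section 4 contains examples and Section 5 discusses what remains open. Facts about polynomials are collected in the Appendix.

## 2 Theoretical Results

### 2.1 Notation

There are $d\ge1$ covariates. Let $D=d+1$ and $z=(y,x)\in\mathcal Z=[-1,1]^D$. Let $\mu=\mu_y\otimes\mu_x$ be the uniform probability measure on $\mathcal Z$. From now on, conditional densities are taken with respect to $\mu_y$. We write $\|\cdot\|_r$ for the $L^r(\mu)$ norm, $\|\cdot\|=\|\cdot\|_2$, and
$$d_r(f,f')=\|\sqrt f-\sqrt{f'}\|_r .$$
Thus $d_2$ is the Hellinger distance. For a polynomial $p$ define
$$\lambda_p(x)=\int p\,d\mu_y,\qquad q_p(x)=\int p^2\,d\mu_y,\qquad f_p=p^2/q_p,$$
with $f_p=0$ where $q_p=0$. We also use the weight $g(x)=\prod_{j=1}^d(1-x_j^2)$, and the error of approximation by polynomials in the response,
$$E_l(h)=\int\Big(\inf_{\deg Q\le l}\int|h(y,x)-Q(y)|\,d\mu_y\Big)d\mu_x .$$

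The positive constants $c,C$, and those implicit in $\lesssim$, may change between lines. They do not depend on $n$, the data, or the polynomial under consideration. All bounds are for sufficiently large $n$. An event is *negligible* if its posterior probability tends to zero in probability. Its complement then holds *with high posterior probability*.

### 2.2 Assumptions on DGP

The observations $Z_i=(Y_i,X_i)$ are i.i.d., with $X_i\sim\mu_x$ and conditional density $f_0$. We assume $\min_{\mathcal Z}f_0>0$ and one of the following.

- **(H)** $f_0$ belongs to the Hölder space $C^\beta(\mathcal Z)$, $\beta>0$, and $E_l(f_0)\gtrsim l^{-\gamma}$ for some $\gamma<\beta(1+1/D)$. We set $m_n=n^{1/(2\beta+D)}$.
- **(A)** $f_0$ is analytic on a neighborhood of $\mathcal Z$, and $E_l(\sqrt{f_0})\gtrsim e^{-\gamma l}$ for some $\gamma>0$. We set $m_n=\log n$.

The lower bounds ensure that the posterior needs sufficiently many terms. Section 4 verifies them in examples. In both cases let
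$$N_n=m_n^D\log n,\qquad M_n=m_n\log n,\qquad \epsilon_n=(m_n^D/n)^{1/2}\log n .$$
Under (H), $\epsilon_n=n^{-\beta/(2\beta+D)}\log n$.

### 2.3 Assumptions on the prior

"Degree" may mean total degree or the largest degree in any one variable. The results hold for either choice. Let $W_l$ be the space of polynomials of degree at most $l$.

List the orthonormal product Legendre polynomials $P_1=1,P_2,\dots$ by degree. Within each degree, list those that involve $y$ before those that do not. Let $V_J$ be the span of the first $J$, and let $m$ denote the degree of $P_J$. For $J\ge2$ we have $W_{m-1}\subset V_J\subset W_m$ and $J\asymp m^D$.

Fix $\tau,H>0$. The prior $\Pi$ is
$$p=\tau+\sum_{j=2}^Ja_jP_j,\qquad a_j\overset{iid}{\sim}N(0,1),\qquad \Pi(J)\propto e^{-HJ}.$$
The values used by Norets and Petterson (2024) are $\tau=0.5$ and $H=1$. The likelihood is $L(p)=\prod_if_p(Z_i)$.

### 2.4 Results

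**Theorem 1.** *Assume (H) or (A). For every $b\in(0,1]$, with high posterior probability,*
$$\mu\{f_p<b\}>\omega_n:=\frac{1}{n\,M_n^{2d+7}\log^3n}.$$

**Theorem 2.** *Assume (H) or (A). Each of the following holds with high posterior probability.*

1. *$d_2(f_p,f_0)\le C\epsilon_n$.*
2. *$\|f_p-f_0\|_\infty\ge\min f_0-b$, for any fixed $b>0$.*
3. *Under (A), for any fixed $2\le r<\infty$,*
$$n^{-1/r}(\log n)^{-C}\le d_r(f_p,f_0)\le n^{-1/r}(\log n)^{C}.$$
4. *Under (H), for any fixed $r>2+(3d+8)/\beta$, we have $d_r(f_p,f_0)\ge n^{c}\epsilon_n$.*

*Parts 3 and 4 also hold with $\|f_p-f_0\|_r$ in place of $d_r$.*

The next result shows that requiring the series to be bounded away from zero changes these rates.

**Theorem 3.** *Assume (A). The event that $p\ge0$ on $\mathcal Z$ is negligible. If instead $\Pi$ is conditioned on $\min p\ge\kappa$, where $0<\kappa<\tau\min\sqrt{f_0}$, then with high posterior probability*
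$$\|f_p-f_0\|_\infty\le n^{-1/2}(\log n)^C .$$

The proofs rest on two propositions. The first collects consequences of standard arguments. Its part (a) is a form of the prior mass argument used for lower bounds by Castillo (2008). Let $\mathbb Q$ be the joint law under which $(J,p)\sim\Pi$ and the data are drawn from $f_p\,d\mu$.

**Proposition 1.** *Assume (H) or (A).*

*(a) There is $K$ such that every sequence of events, possibly depending on the data, with $\mathbb Q$-probability $o(e^{-KN_n})$ is negligible.*

*(b) For a large enough $C$, with high posterior probability $(J,p)$ belongs to*
$$\mathcal G_n=\{J\le CN_n,\ m\le M_n,\ \|p\|^2\le n,\ d_2(f_p,f_0)\le C\epsilon_n\}.$$

*(c) Uniformly on $\mathcal G_n$, we have $m\gtrsim\log n$, $J=o(n)$, and*
$$N_n+J\log n=o(mJ\log m).\tag{1}$$

*Proof.* (a) Put $\delta_n^2=N_n/n$. The theorems of Jackson and Bernstein give a polynomial $u$ of degree $O(m_n)$ with $\|u-\sqrt{f_0}\|_\infty\lesssim\delta_n$. Consider the polynomials of that degree whose coefficients are within $n^{-3}$ of those of $\tau u/\int u\,d\mu$. They have prior mass at least $e^{-CN_n}$ and satisfy $\|\log(f_p/f_0)\|_\infty\lesssim\delta_n$. For them, the Kullback–Leibler divergence and the second moment of the log likelihood ratio are $O(\delta_n^2)$.

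Write $L_0=\prod_if_0(Z_i)$. Lemma 8.1 of Ghosal, Ghosh, and van der Vaart (2000) now gives $\int L/L_0\,d\Pi\ge e^{-KN_n}$ with probability tending to one. For any event $\mathcal E$, the expectation of $\int_{\mathcal E}L/L_0\,d\Pi$ is $\mathbb Q(\mathcal E)$. This proves (a).

(b) The first three bounds follow from (a) and the geometric and chi-square tails. For the last we use Warren's (1968) bound: $N\ge J$ polynomials of degree at most two in $J$ variables have at most $(CN/J)^J$ sign patterns.

The expression $p(z)^2-t^2q_p(x)$ is quadratic in the coefficients of $p$. Hence the subgraphs of $\{\sqrt{f_p}:p\in V_J\}$ have VC dimension $O(J)$. These functions are bounded by $m+1$, by (P1) of the Appendix. Their $L^2$ entropy at radius $\epsilon_n$ is therefore $O(J\log n)$ (van der Vaart and Wellner 1996, Theorem 2.6.7). For $J\le CN_n$ this is $O(n\epsilon_n^2)$. The entropy, prior tail and prior mass conditions of Ghosal and van der Vaart (2017, Theorem 8.9) thus hold, and give the rate $\epsilon_n$.

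(c) Under (H), $E_{2m}(f_0)\le\|f_p-f_0\|_1\lesssim\epsilon_n$. So $m\gtrsim\epsilon_n^{-1/\gamma}$, and (1) follows from $\beta(D+1)/\gamma>D$.

Under (A), fix $x$ with $q_p(x)>0$. If $p(\cdot,x)$ has no zero in $[-1,1]$, then $\sqrt{f_p(\cdot|x)}$ is a polynomial of degree at most $m$. Otherwise this function vanishes somewhere and has Lipschitz constant at most $m^2(m+1)$. Its $L^2(\mu_y)$ distance from $\sqrt{f_0(\cdot|x)}$ is then at least $cm^{-3/2}$, while the infimum in the definition of $E_m(\sqrt{f_0})$ is at most one. Combining the cases gives $E_m(\sqrt{f_0})\lesssim M_n^{3/2}\epsilon_n$. Hence $m\gtrsim\log n$, which implies (1). □

**Proposition 2.** *Assume (H) or (A), and fix $\theta\in(0,1)$. With high posterior probability,*
$$\|gp\|^2>Jm^{-\theta}.$$

In particular, the coefficient vector diverges while its first entry stays fixed. Section 3 proves Proposition 2 and deduces Theorem 1 from it. The other theorems follow quickly.

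*Proof of Theorem 2.* Part 1 is contained in Proposition 1, and part 2 follows from Theorem 1. Taking $b=\min f_0/4$ in Theorem 1 bounds both $d_r$ and $\|f_p-f_0\|_r$ below by $c\,\omega_n^{1/r}$. This gives the lower bound in part 3. Under (H), up to logarithms, $\omega_n=m_n^{-(2\beta+3d+8)}$ and $\epsilon_n=m_n^{-\beta}$, which gives part 4. Finally, on $\mathcal G_n$ we have $\sqrt{f_p}\le M_n+1$. Thus $d_r^r\lesssim M_n^{r-2}\epsilon_n^2$ and $\|f_p-f_0\|_r\lesssim M_nd_r$. □

*Proof of Theorem 3.* Let $p\ge0$ belong to $\mathcal G_n$. Then $\|p\|_1=\|\lambda_p\|_1=\tau$, and $\|p\|_\infty\lesssim M_n^{2D}$ by (P2). Outside a set of $x$ of measure $O(\epsilon_n^2)$,
$$\lambda_p/\sqrt{q_p}=\int\sqrt{f_p}\,d\mu_y\ge\tfrac12\min\sqrt{f_0}.$$
Using (P2) again,
$$\|gp\|^2\lesssim\|g\lambda_p\|_\infty\|\lambda_p\|_1+\epsilon_n^2M_n^{4D}\lesssim m^d .$$
By Proposition 2 with $\theta=1/2$, such $p$ form a negligible set.

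The neighborhood used in the proof of Proposition 1(a) eventually lies in $\{\min p\ge\kappa\}$. So Proposition 1 also holds for the conditioned prior. Choose a polynomial $u$ of degree $O(\log n)$ with $\|u-f_0\|_\infty\le1/n$. On $\mathcal G_n$, the polynomial $p^2-uq_p=q_p(f_p-u)$ has degree $O(M_n)$ and $L^1$ norm at most $n^{-1/2}(\log n)^C$. By (P2), its supremum norm obeys the same bound with a larger $C$. Dividing by $q_p\ge\kappa^2$ completes the proof. □

## 3 Comparing Posterior Masses

We use two transformations of the series. The first raises its degree, preserves the likelihood and expands volume. The second preserves both degree and volume, and shows that the resulting defect cannot be too thin.

### 3.1 Local norms

The denominator $q_p$ can be extremely small at some observations, so perturbations must be measured relative to it. For a polynomial $u$ with all $u(Z_i)\ne0$, define the measure
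$$\nu_u=\mu+\sum_{i=1}^n\frac{\mu_y\otimes\delta_{X_i}}{q_u(X_i)}+\sum_{i=1}^n\frac{\delta_{Z_i}}{u(Z_i)^2}.$$
Its $L^2$ balls play the role of the ellipsoids of Dikin (1967).

For a finite measure $\nu\ge\mu$ on $\mathcal Z$ and a finite-dimensional polynomial space $U$, let
$$\Gamma_\nu(U)=\log\det\Big(\int e_ie_j\,d\nu\Big)_{i,j},$$
where $(e_i)$ is any $\mu$-orthonormal basis of $U$. The determinant is the product of the squared $L^2(\nu)$ distances of each $e_i$ from the span of its predecessors. Consequently, for $U\subset W$, the difference $\Gamma_\nu(W)-\Gamma_\nu(U)$ is nonnegative and increasing in $\nu$.

**Lemma 1.** *With high posterior probability, $\Gamma_{\nu_p}(V_J)\le C(N_n+J\log n)$.*

*Proof.* We bound the $\mathbb Q$-probability of failure within $\mathcal G_n$, conditionally on $J$ and the covariates. Let $\nu'_p$ be $\nu_p$ without its last sum.

Each $q_p(X_i)$ is at least the square of $\int\sqrt3\,y\,p(y,X_i)\,d\mu_y$, a normal variable with variance at least one. Hence all $q_p(X_i)\ge2^{-n}$, except with probability at most $n2^{-n/2}$. On $\mathcal G_n$ they are also at most $2^n$.

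Classify the remaining $p$ by the integers $\lfloor\log_2q_p(X_i)\rfloor$, $i\le n$. By Warren's bound there are at most $n^{CJ}$ classes. If $p$ and $p_*$ are in the same class, then $\int p^2d\nu'_{p_*}\le3n$. The class, together with the segments joining it to the origin, therefore lies in an ellipsoid of volume at most $n^{CJ}\exp\{-\Gamma_{\nu'_{p_*}}(V_J)/2\}$. The $(J-1)$-dimensional volume of the class is at most $J/\tau$ times this, and the prior density is at most one. Summing over classes, for every $t>0$,
$$\Gamma_{\nu'_p}(V_J)\le t+CJ\log n$$
outside a further event of probability at most $e^{-t/2}$.

Put $c_i=1/(nf_p(Z_i))$. By (P1), every $\xi\in V_J$ satisfies
$$\xi(Z_i)^2/p(Z_i)^2\le c_i\,n^3\int\xi^2d\nu'_p .$$
Adding these rank-one forms one at a time to the form of $n^3\nu'_p$ gives
$$\Gamma_{\nu_p}(V_J)\le\Gamma_{\nu'_p}(V_J)+3J\log n+\sum_i\log(1+c_i).$$
Under $\mathbb Q$, the product $\prod_i(1+c_i)$ has mean at most $e$. So the last sum exceeds $t$ with probability at most $e^{1-t}$. Take $t=4KN_n$ and apply Proposition 1(a). □

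### 3.2 A move across dimensions

*Proof of Proposition 2.* Fix the data and $J$, and write $V=V_J$. Let $A$ consist of the $p$ with $(J,p)\in\mathcal G_n$ and $L(p)>0$ that satisfy both the bound of Lemma 1 and $\|gp\|^2\le Jm^{-\theta}$. We show that $A$ has posterior probability at most $e^{-cJ\log m}$. Summing over the values of $J$ allowed by Proposition 1(c) then proves the result.

Let $k=4d+1$, $W=W_{m+k}$, and $\Delta=\dim W-J\lesssim J/m$. For $\int v\,d\mu>0$ put
$$\bar v=\frac{\tau v}{\int v\,d\mu},\qquad F(v)=L(v)e^{-\|\bar v\|^2/2}.$$
The function $F$ is invariant under positive scaling. In model $J$, the posterior density on the hyperplane $\int p\,d\mu=\tau$ is $e^{-HJ}(2\pi)^{-J/2}F(p)$, up to a factor common to all models.

*Step 1: choosing a multiplier.* For $\vartheta\in[0,2\pi]$ and $\sigma\in[1/4,1/2]$, let
$$w_\vartheta=g^2(\cos\vartheta+x_1\sin\vartheta),\qquad w=\sigma+Rw_\vartheta,\qquad R=m^{\theta/2}.$$
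These are polynomials in $x$ of degree at most $k$. Let $\mathrm{Jac}_\nu(w)$ be the factor by which $\xi\mapsto w\xi$ multiplies $J$-dimensional volumes of subsets of $V$, measured in $L^2(\nu)$. Call $w$ *admissible* for $p\in A$ if
$$\Big|R\int w_\vartheta p\,d\mu\Big|\le\frac1n,\qquad \min_i|w(X_i)|\ge\frac1{n^2},\qquad \log\mathrm{Jac}_{\nu_p}(w)\ge\frac\theta8J\log m-21J.\tag{2}$$
We claim that the admissible pairs $(\vartheta,\sigma)$ have Lebesgue measure at least $n^{-2}/10$.

The expression in the first condition is a linear combination of $\cos\vartheta$ and $\sin\vartheta$, with coefficients bounded by $R\|gp\|\le\sqrt n$. The condition therefore holds on an interval of length at least $n^{-2}$. Fix $\vartheta$ in it. The second condition excludes a set of $\sigma$ of measure at most $2/n$.

For the third, let $(e_i)$ be a $\nu_p$-orthonormal basis of $V$ and put $\Lambda=(\sum_ie_i^2)\nu_p$. This measure has mass $J$ and does not depend on the basis. Choosing a basis that diagonalizes $\int w^2e_ie_j\,d\nu_p$, Jensen's inequality gives
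$$\log\mathrm{Jac}_{\nu_p}(w)\ge\int\log|w|\,d\Lambda .$$
Since $\sigma\le1/2$,
$$\log|w|\ge\log^+|Rw_\vartheta|-\log2-\log^-|w|,$$
where $\log^\pm$ are the positive and negative parts. By (1) and Lemma 3 of the Appendix, at least half the mass of $\Lambda$ lies where $|w_\vartheta|>m^{-\theta/4}$. The first term therefore integrates to at least $(\theta/8)J\log m$. Also, $\int\log^-|w(x)|\,d\sigma\le2$ for every $x$. So $\int\log^-|w|\,d\Lambda\le20J$ outside a set of $\sigma$ of measure at most $1/10$. This proves the claim.

Let $A_w$ be the set of $p\in A$ for which $w$ is admissible. By Fubini's theorem,
$$\int_AF\lesssim n^2\sup_w\int_{A_w}F.\tag{3}$$
Fix $w$. Put $U=wV\subset W$ and $S=\{swp:p\in A_w,\ 1/2\le s\le1\}\subset U$.

*Step 2: filling the additional dimensions.* For $u=swp\in S$ define
$$B_u=\Big\{\xi\in W:\int\xi^2d\nu_u\le n^{-4}\Big\},\qquad\rho(u)=\frac{\mathrm{vol}_W(B_u)}{\mathrm{vol}_U(B_u\cap U)}.$$
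Let $v\in u+B_u$. Passing from $u$ to $v$ changes each $u(Z_i)$ and $\sqrt{q_u(X_i)}$ by a relative amount at most $n^{-2}$. Since $w$ depends only on $x$,
$$L(v)\ge L(u)/2=L(p)/2,\qquad \nu_u/2\le\nu_v\le2\nu_u .$$

By (2), $\int v\,d\mu=s\sigma\tau(1+O(1/n))$, which lies in $(0,\tau]$. Since $|w_\vartheta|\le\sqrt2g^2$ and $R^2\|gp\|^2\le J$,
$$\|p+Rw_\vartheta p/\sigma\|^2\le\|p\|^2+CJ .$$
Together with $\|p\|^2\le n$, these bounds give $\|\bar v\|^2\le\|p\|^2+CJ$. Hence $F(v)\ge e^{-CJ}F(p)=e^{-CJ}F(u/w)$, and
$$\int_SF(u/w)\rho(u)\,du\le e^{CJ}\int_S\int_{u+B_u}\frac{F(v)}{\mathrm{vol}_U(B_u\cap U)}\,dv\,du .$$

Exchange the integrals. For fixed $v$, every contributing $u$ satisfies $B_u\supset B_v/\sqrt2$, and any two such $u$ differ by an element of $2\sqrt2B_v\cap U$. The integral over $u$ of the reciprocal volume is thus at most $4^J$. We obtain
$$\int_SF(u/w)\rho(u)\,du\le e^{CJ}\int_{\{v\in W:\ 0<\int v\,d\mu\le\tau\}}F(v)\,dv.\tag{4}$$

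*Step 3: the gain in volume.* Write $\nu=\nu_p$. By (2), $\nu_u\le4n^4\nu$. The ratio of the volumes of the Euclidean unit balls in dimensions $J+\Delta$ and $J$ is at least $n^{-\Delta}$. The monotonicity noted in Section 3.1 therefore gives
$$\log\rho(u)\ge-\tfrac12\{\Gamma_\nu(W)-\Gamma_\nu(U)\}-C\Delta\log n .$$
Comparing the Gram determinants of a basis of $V$ and of its image under $w$,
$$\Gamma_\nu(U)=\Gamma_\nu(V)+2\log\mathrm{Jac}_\nu(w)-2\log\mathrm{Jac}_\mu(w).$$
Lemma 2 of the Appendix gives $\Gamma_\nu(W)-\Gamma_\nu(V)\lesssim J+\Gamma_\nu(V)/m$. Combining these with (2), Lemma 1 and (1),
$$\log\{\mathrm{Jac}_\mu(w)\rho(u)\}\ge\frac\theta8J\log m-CJ-\frac{C(N_n+J\log n)}m\ge\frac\theta9J\log m .$$

Substitute $u=swp$ on the left of (4). The Jacobian is $\tau s^{J-1}\mathrm{Jac}_\mu(w)$. On the right, integrate out the scale of $v$. With (3), the result is
$$\int_AF\le n^2\exp\Big\{CJ-\frac\theta9J\log m\Big\}\int_{\{v\in W:\ \int v\,d\mu=\tau\}}F .$$
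Now $W=V_{J+\Delta}$ is itself one of the models, and the factors $e^{-HJ}(2\pi)^{-J/2}$ of the two models differ by $e^{O(\Delta)}$. The posterior probability of $A$ is therefore at most $e^{-cJ\log m}$ times that of model $J+\Delta$. □

### 3.3 A move within a dimension

*Proof of Theorem 1.* Write $M=M_n$ and $\lambda=\lambda_p$. By Propositions 1 and 2, it suffices to show that
$$\mathcal A=\big\{(J,p)\in\mathcal G_n:\ \|gp\|^2>Jm^{-1/2},\ \mu\{f_p<b\}\le\omega_n\big\}$$
is negligible. This set does not depend on the data.

*Step 1: comparing $\lambda$ and $q_p$.* Let $c_0=\sqrt b/4$ and $\mathcal X_p=\{x:|\lambda(x)|<c_0\sqrt{q_p(x)}\}$. We claim that on $\mathcal A$,
$$\mu_x(\mathcal X_p)\lesssim M^2\omega_n.\tag{5}$$
Fix $x$ with $q_p(x)>0$. Put $h=p(\cdot,x)/\sqrt{q_p(x)}$ and $I=[-1+b/64,\,1-b/64]$. By (P3), $\int_I(h')^2\lesssim M^2$. A zero of $h$ in $I$ would therefore force $h^2<b$ on an interval of length of order $M^{-2}$.

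So if $\mu_y\{h^2<b\}\le cM^{-2}$ with $c$ small, then $h$ has constant sign on $I$. In that case $|\int_Ih\,d\mu_y|\ge\sqrt b/2$, while $|\int_{I^c}h\,d\mu_y|\le\sqrt b/8$ by Cauchy–Schwarz. Hence $x\notin\mathcal X_p$. The remaining $x$ have measure $O(M^2\omega_n)$, which proves (5).

*Step 2: $\lambda$ changes sign.* Split $\int g^2q_p\,d\mu_x$ along $\mathcal X_p$. By (P2) and (5),
$$m^{d+1/2}\lesssim\|gp\|^2\lesssim\|g\lambda\|_\infty\|\lambda\|_1+M^2\omega_n\|gq_p\|_\infty\lesssim m^d\big(\|\lambda\|_1^2+1\big).$$
Thus $\|\lambda\|_1\to\infty$ uniformly on $\mathcal A$, while $\int\lambda\,d\mu_x=\tau$. The positive and negative parts of $\lambda$ each have integral at least $\|\lambda\|_1/3$. By (P2), the sets $\{\lambda>0\}$ and $\{\lambda<0\}$ each have measure at least $cM^{-2d}$.

Apply the Efron–Stein inequality to $1\{\lambda>0\}$. For some $j$, this indicator is nonconstant on a fraction at least $cM^{-2d}$ of the segments parallel to the $x_j$ axis. On each of them $\lambda$ has a zero and is not identically zero. Let $\mathcal A_j$ be the part of $\mathcal A$ on which direction $j$ has this property. Fix $j$, and assume without loss that $\Pi(\mathcal A_j)>0$.

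*Step 3: $\mathcal A_j$ is thin.* Define
$$p_s=p+s\,y\,\partial_j\lambda_p,$$
where $\partial_j=\partial/\partial x_j$. The ordering in Section 2.3 ensures that $p_s\in V_J$. The coefficients of terms not involving $y$ are unchanged, and the others are translated by a linear function of them. So $p\mapsto p_s$ is a flow that preserves $\lambda$ and Lebesgue measure on the coefficients. We claim that for $|s|\le1$,
$$p,\,p_s\in\mathcal A_j\quad\Longrightarrow\quad|s|\lesssim M^{2d+4}\omega_n.\tag{6}$$

Let $s\neq0$. Outside $\mathcal X_p\cup\mathcal X_{p_s}$, the triangle inequality in $L^2(\mu_y)$ gives
$$|s\,\partial_j\lambda|/\sqrt3\le2|\lambda|/c_0.\tag{7}$$
On a segment from Step 2, take an interval of length $\ell=c_0|s|/8$ containing a zero of $\lambda$. Let $\zeta>0$ be the maximum of $|\partial_j\lambda|$ on it, so that $|\lambda|\le\ell\zeta$ there. By the first inequality in (P3), $|\partial_j\lambda|\ge\zeta/2$ on a subinterval of length $\ell/(4M^2)$. Inequality (7) fails on this subinterval. Hence $\mu_x(\mathcal X_p\cup\mathcal X_{p_s})\gtrsim|s|M^{-2d-2}$, and (5) gives (6).

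*Step 4: the observations avoid the zeros of $\lambda$.* Let $T=nM^3\log^2n$ and
$$h_p(z)=\min\Big\{1,\ 1\{f_p(z)<b\}+\frac{|\partial_j\lambda(x)|}{T|\lambda(x)|}\Big\},$$
with $h_p=1$ where $\lambda=0$. On almost every segment, $|\partial_j\lambda/\lambda|\le\sum_l|x_j-t_l|^{-1}$, where the $t_l$ are the real parts of at most $M$ roots. Therefore, on $\mathcal A_j$,
$$\int h_p\,d\mu\lesssim\omega_n+M\log n/T.\tag{8}$$

Let $\Pi_*$ be the posterior conditioned on $\mathcal A_j$. Let $\Pi_{-i}$ be the same measure computed without $Z_i$, and put $\bar h(z)=\int h_p(z)\,d\Pi_{-i}$. Since $\int f_p(z)\,d\Pi_{-i}\ge b(1-\bar h(z))$ and $f_p\le(M+1)^2$, Bayes' formula gives
$$\int h_p(Z_i)\,d\Pi_*\le\min\Big\{1,\frac{(M+1)^2\bar h(Z_i)}{b(1-\bar h(Z_i))}\Big\}\lesssim M^2\bar h(Z_i).$$
The observation $Z_i$ has a bounded density and is independent of $\bar h$. By (8),
$$\mathbb E\int\sum_ih_p(Z_i)\,d\Pi_*\lesssim nM^2(\omega_n+M\log n/T)\to0 .$$
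It therefore suffices to bound the posterior probability of
$$\mathcal A_j'=\Big\{(J,p)\in\mathcal A_j:\sum_ih_p(Z_i)<1\Big\}.$$

*Step 5: averaging along the flow.* On $\mathcal A'_j$ we have
$$|p(Z_i)|\ge\sqrt{b\,q_p(X_i)}\ge\sqrt b\,|\lambda(X_i)|,\qquad\sum_i|\partial_j\lambda(X_i)/\lambda(X_i)|<T .$$
Let $|s|\le s_0=\sqrt b/(8T)$. The relative changes in $p(Z_i)$ and $\sqrt{q_p(X_i)}$ under $p\mapsto p_s$ are bounded by numbers $r_i$ with $\sum_ir_i\le1/8$. Hence $L(p_s)\ge L(p)/2$. By (P3),
$$\|p_s\|^2\le(1+Cs_0M^2)^2\|p\|^2\le\|p\|^2+1 .$$
The posterior density $\pi_J$ thus satisfies $\pi_J(p_s)\ge\pi_J(p)/4$. Since the flow preserves volume, (6) gives
$$2s_0\,\Pi(\mathcal A'_j\mid Z^n)\le4\sum_J\int\pi_J(p)\int_{-s_0}^{s_0}1\{p_{-s}\in\mathcal A_j\}\,ds\,dp\lesssim M^{2d+4}\omega_n .$$
Therefore $\Pi(\mathcal A'_j\mid Z^n)\lesssim TM^{2d+4}\omega_n=1/\log n$. □

## 4 Examples

### 4.1 Explicit densities

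The density $f_0=1+x_1y/2$ from the Introduction satisfies (A). For $|x_1|\ge1/2$, the $l$th derivative of $\sqrt{f_0}$ in $y$ has constant sign and absolute value at least $c^l\,l!$. By Rodrigues' formula, the integral of $\sqrt{f_0}$ against the classical Legendre polynomial of degree $l$ is then at least $e^{-Cl}$ in absolute value. That polynomial is bounded by one and orthogonal to lower degrees, so $E_{l-1}(\sqrt{f_0})\gtrsim e^{-Cl}$.

For (H), fix $\beta<\gamma<\beta(1+1/D)$ and an integer $N>\beta+1$. With $y=\cos t$, $t\in[0,\pi]$, let
$$\psi_\gamma(y)=\sum_{i:\,2^i>2N}2^{-i\gamma}(\sin t)^{2N-1}\sin(2^it).$$
For $j<N$, the $j$th derivative in $y$ of the $i$th term is $O(2^{i(j-\gamma)})$. So $\psi_\gamma\in C^\beta$, and it is odd. The function $\sin(2^it)$ is bounded by one and orthogonal in $L^2(\mu_y)$ to polynomials of degree below $2^i-1$. Its inner product with $\psi_\gamma$ is $c\,2^{-i\gamma}$. Hence $E_l(\psi_\gamma)\gtrsim l^{-\gamma}$, and $1+\delta\psi_\gamma$ satisfies (H) for small $\delta>0$.

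Since $\beta$ is arbitrary, Theorem 2 shows that the rate $n^{-\beta/(2\beta+D)}$ holds in $d_r$, up to logarithms, for all $\beta$ and all positive $\beta$-Hölder densities if and only if $r\le2$.

### 4.2 Typical densities

**Corollary 1.** *For the prior of Section 2.3 and uniform covariates, the posterior is inconsistent in the supremum norm:*

1. *at every positive analytic $f_0$, unless $\sqrt{f_0(\cdot|x)}$ extends to an entire function for almost every $x$;*
2. *for each $\beta>0$, at every positive conditional density in $C^\beta(\mathcal Z)$ outside a set that is meager among such densities in the $C^\beta$ topology.*

*Proof.* The lower bounds on $E_l$ were used only in Proposition 1(c). Suppose that they hold only for infinitely many $l$. For each such $l$, choose $n=\lceil e^{3\gamma l}\rceil$ in the analytic case. In the Hölder case, choose $n$ so that $\epsilon_nl^{\gamma}$ tends to a small positive constant. The proof of Proposition 1(c), and hence Theorem 1, holds along this subsequence. That suffices for inconsistency.

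In part 1, the only remaining possibility is $E_l(\sqrt{f_0})^{1/l}\to0$. Then $\sum_le^{al}E_l(\sqrt{f_0})<\infty$ for every integer $a$. For almost every $x$, the approximation errors of $\sqrt{f_0(\cdot|x)}$ therefore decay faster than geometrically. By (P2) and Bernstein's theorem, this function is entire.

In part 2, fix $\beta<\gamma'<\gamma<\beta(1+1/D)$. For each integer $a$, the set $\{f:\sup_ll^\gamma E_l(f)\le a\}$ is closed. It has empty interior, because $E_l$ is a seminorm and adding any nonzero multiple of $\psi_{\gamma'}$ leaves the set. Outside the union of these sets, $E_l(f)\ge l^{-\gamma}$ infinitely often. □

## 5 Conclusions

With a fixed first coefficient and standard normal remaining coefficients, the squared Legendre posterior can be nearly optimal in Hellinger distance and still inconsistent in the supremum norm. Under (A) we have found its $L^r$ rates up to logarithms. In that case a sampler that visits only positive series explores a set of vanishing posterior probability.

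The results are asymptotic and concern posterior draws, not the posterior mean. We do not claim that the threshold $2+(3d+8)/\beta$ is sharp for a given $\beta$. The proofs do not cover a deterministic degree or the random selection of terms used in the simulations of Norets and Petterson (2024). We also do not know whether giving the first coefficient a normal prior restores uniform consistency.

## Appendix

### Classical polynomial inequalities

The following hold for polynomials of degree at most $m\ge1$ in each variable. They are the Christoffel, Nikolskii, Markov, Bernstein and Chebyshev inequalities, applied one coordinate at a time (DeVore and Lorentz 1993; Borwein and Erdélyi 1995).

- **(P1)** $p(y,x)^2\le(m+1)^2q_p(x)$.
- **(P2)** In $l$ variables, $\|Q\|_\infty\lesssim m^{2l}\|Q\|_1$. For a polynomial in $x$, also $\|gQ\|_\infty\lesssim m^d\|Q\|_1$.
- **(P3)** On $[-1,1]$, $\|Q'\|_\infty\le m^2\|Q\|_\infty$, $\|Q'\|_2\lesssim m^2\|Q\|_2$, and $\|\sqrt{1-y^2}\,Q'\|_2\le(m+1)\|Q\|_2$.
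- **(P4)** If $\mathcal C\subset\mathcal Z$ is a cube of side $1/4$ parallel to the axes, then $\|p\|\le e^{Cm}\|p1_{\mathcal C}\|$.

### Gram determinants

Below, $\nu\ge\mu$ is any finite measure on $\mathcal Z$ and $k=4d+1$. The constants do not depend on $\nu$. The first lemma uses the monotonicity behind the Chebyshev constants of Zaharjuta (1975).

**Lemma 2.** *For large $m$,*
$$\Gamma_\nu(W_{m+k})-\Gamma_\nu(W_{m-1})\lesssim m^D+\Gamma_\nu(W_{m-1})/m .$$

*Proof.* Consider total degree first. Order the monomials $z^\alpha$ by degree and then lexicographically. Let $T_\alpha(\nu)$ be the $L^2(\nu)$ distance of $z^\alpha$ from the span of its predecessors, and put
$$t_\alpha=2\log\{T_\alpha(\nu)/T_\alpha(\mu)\}\ge0 .$$
For the span of an initial segment, $\Gamma_\nu$ is the sum of the corresponding $t_\alpha$.

All predecessors of $z^\alpha$ are orthogonal to the Legendre polynomial with index $\alpha$, whose leading coefficient is at most $e^{Cm}$. Hence $e^{-Cm}\le T_\alpha(\mu)\le1$. Multiplication by $z_j^l$ preserves the order and does not increase $L^2(\nu)$ norms. With $\mathbf e_j$ the $j$th unit vector, it follows that
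$$t_\alpha\le t_{\alpha-l\mathbf e_j}+Cm\qquad(l\le\alpha_j).$$

There are $O(m^d)$ indices of degree between $m$ and $m+k$. For each, choose $j$ with $\alpha_j\ge m/D$ and average the inequality over $k<l\le m/D$. Every index on the right has degree below $m$, and it arises from at most $D(k+1)$ choices of $\alpha$. Summing proves the bound.

For the other notion of degree, enlarge the box of exponents one coordinate at a time. When enlarging coordinate $j$ from $m-1$ to $m+k$, order the new box lexicographically with coordinate $j$ compared first. The old box is an initial segment, and the same argument gives $\Gamma_\nu(\text{new})\le(1+C/m)\Gamma_\nu(\text{old})+Cm^D$. Apply this $D$ times. □

**Lemma 3.** *Fix $\delta>0$. There is $\eta>0$ such that the following holds for large $m$ and every $\vartheta$. Suppose that $\Gamma_\nu(V_J)\le\eta\,mJ\log m$. Let $(e_i)$ be a $\nu$-orthonormal basis of $V_J$ and $\Lambda=(\sum_ie_i^2)\nu$. Then*
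$$\Lambda\{|w_\vartheta|\le m^{-\delta}\}\le J/2 .$$

*Proof.* Take $l=\lfloor cm\rfloor$, with $c$ so small that $W'=W_{m-1-kl}$ has dimension at least $7J/8$. The eigenvalues of the form $\int\zeta^2d\nu$ on $W'$, relative to $\|\zeta\|^2$, are at least one. Their logarithms sum to at most $\Gamma_\nu(V_J)$. For small $\eta$, at most $J/8$ of them exceed $m^{\delta l}$. So $\int\zeta^2d\nu\le m^{\delta l}\|\zeta\|^2$ on a subspace $U_0\subset W'$ of dimension at least $3J/4$.

Let $\zeta\in U_0$ and $\xi=w_\vartheta^l\zeta$, which belongs to $V_J$. Then
$$\int_{\{|w_\vartheta|\le m^{-\delta}\}}\xi^2d\nu\le m^{-\delta l}\|\zeta\|^2 .$$
On the other hand, $|w_\vartheta|\ge c$ on one of the two cubes $\pm[1/4,1/2]^D$. By (P4),
$$\int\xi^2d\nu\ge\|\xi\|^2\ge e^{-Cm}\|\zeta\|^2 .$$
For large $m$, the first integral is at most a quarter of the second.

Compute $\Lambda$ from a basis that begins with a $\nu$-orthonormal basis of $w_\vartheta^lU_0$. These elements contribute at most $J/4$ to the mass of $\{|w_\vartheta|\le m^{-\delta}\}$. There are at most $J/4$ others, and each contributes at most one. □
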